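\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\DD}{\mathbb D}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bI}{\mathbf I}
\newcommand{\be}{\mathbf e}
\newcommand{\ep}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\newcommand{\dt}{\,\diff t}
\newcommand{\ds}{\,\diff s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
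\allowdisplaybreaks

\title{What Should an Informed Trader Tell the Broker?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partial information game of Wu and Jaimungal, a trader knows the drift of an asset while his broker sees only prices. We let the trader commit to giving the broker any filtration between these two, after which they play the Nash equilibrium. For a single asset with an Ornstein--Uhlenbeck signal, and under two inequalities on the inventory penalties, we determine all long-run payoffs that can result. They form an affine image of an explicit convex set of $3\times3$ matrices, so the best disclosure solves a semidefinite program. For every sufficiently small positive transient impact, we find the exact form of an optimal disclosure. After a randomized message at time zero, the trader reports the back-dated position $Q_t-\delta\dot Q_t$, where $Q$ is the stationary version of his inventory and $\delta>0$ is a constant. In this regime the report is strictly better for him than silence, full disclosure, and every disclosure with a positive lag. It makes the broker's trading rate move against each piece of news on arrival, and yet the broker also strictly prefers it to silence.
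\end{abstract}

\section{Introduction}

This article concerns the game of Wu and Jaimungal \cite{WJ} between an informed trader (he) and a broker (she). The trader knows the asset's drift and trades with the broker. The broker hedges and speculates in a lit market, where her orders have transient impact, and she conditions only on prices. In \cite{WJ} the two filtrations are given. The trader, however, has a reason to change the broker's filtration: what she knows determines her orders, and her orders move the value of his position. We ask which filtration he would choose for her.

We keep the dynamics, criteria and equilibrium notion of \cite{WJ}, and specialize to one asset with an Ornstein--Uhlenbeck signal. The trader may commit to \emph{any} filtration between that of prices and his own. It need not be Gaussian, stationary, or generated by a diffusion. We compare filtrations by equilibrium payoff per unit time as the horizon grows. Throughout, the inventory penalties satisfy the two inequalities \eqref{ass}, which make the equilibrium unique for every filtration and horizon.

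Our first result, Theorem \ref{thm:set}, shows that the long-run payoffs depend on the filtration only through a $3\times3$ error covariance, and identifies exactly which covariances occur. Two of the broker's errors concern the signal and the trader's inventory. The third concerns the part of his order flow that anticipates her future revisions. Our second result, Theorem \ref{thm:main}, holds for all sufficiently small positive values of the impact parameter $h$. Apart from a message at time zero, it is then exactly optimal to report
\[
\text{position}-\delta\times\text{trading rate},
\]
both computed from the stationary version of the equilibrium. The limit of $\delta$ as $h\to0$ is found by maximizing an explicit rational function. Although this report is the first-order Taylor approximation of a lagged position, no disclosure with a true lag is optimal. Under the report, good news initially \emph{lowers} the broker's buying rate. Both agents nevertheless do strictly better than in the equilibrium of \cite{WJ}.

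Disclosure by informed traders has mostly been studied in Kyle-type models. Huddart, Hughes and Levine \cite{HHL} consider mandatory reports of trades. Pasquariello and Wang \cite{PW} show that a speculator who cares about short-term portfolio value gains by disclosing a mixture of fundamental information and holdings. The idea of mixing the two is theirs. Here the motive comes from the broker's price impact, the position evolves in equilibrium, and the form of the report is derived by optimizing over all filtrations.

Among broker-client models, \cite{CJS} solves the full information game, and \cite{ADS} studies filtering from prices and from client flow. In \cite{CMS}, a market maker using linear quotes weighs the value of a signal against its leakage. The closest work in this line is that of Bergault, Cardaliaguet and Yan \cite{BCY}. Their broker knows a drift that is drawn once, and for small permanent impact optimally reveals all of it to uninformed clients at a deterministic time. In our problem news keeps arriving and the receiver also learns from prices, and waiting before revealing is strictly suboptimal when impact is small.

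Our question is also one of Bayesian persuasion \cite{KG,RS}. Bounding quadratic payoffs through covariances, and attaining the bound with Gaussian signals, is a method we take from \cite{BM,Tamura} and, in multistage problems, from \cite{SAB}. In continuous time, \cite{ABCC} treats an ergodic linear-quadratic receiver when the sender chooses the parameters of a noisy linear observation, \cite{GZ} develops dynamic programming for the control of information, and \cite{Bab} studies forecasts of forecasts under given observation equations. Delayed reports are optimal in the models of \cite{Ely,Ball}. The additional difficulty here is that the sender also plays the game and trades on his forecast of the receiver's learning. This produces the constraints \eqref{c2} and \eqref{c3} below. That a non-invertible stationary signal can conceal current news is classical in stochastic realization theory \cite{LP}, and is used in rational expectations models in \cite{RW}.

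Section \ref{sec:set} states the model. Section \ref{sec:nash} constructs the equilibrium for a fixed disclosure and bounds it uniformly in the horizon. Section \ref{sec:pay} characterizes the attainable payoffs, and Section \ref{sec:small} finds the optimal disclosure for small impact.

\section{The Disclosure Setting}\label{sec:set}

\noindent\textbf{Price and signal:} Let $(\Omega,\F,\FF,\PP)$, with $\FF=(\F_t)_{t\ge0}$, satisfy the usual conditions and carry a three-dimensional $\FF$-Brownian motion $\bW=(W,B,B')$. The unimpacted price and the signal satisfy
\[
\diff z_t=\alpha_t\dt+\sigma\,\diff W_t,\qquad \diff\alpha_t=-\kappa\alpha_t\dt+\varsigma\,\diff B_t,
\]
where $\sigma,\kappa,\varsigma>0$, $z_0$ is constant, and $\alpha_0\sim N(0,\varsigma^2/2\kappa)$. We assume $\F_0$ supports a uniform random variable independent of $\alpha_0$. This variable and $B'$ allow the trader to randomize. The augmented filtration of $z$ is $\GG=(\G_t)$.

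\smallskip\noindent\textbf{Disclosures:} A \emph{disclosure} is a filtration $\DD=(\D_t)$ satisfying the usual conditions with $\G_t\subseteq\D_t\subseteq\F_t$. We call $\GG$ \emph{silence} and $\FF$ \emph{full disclosure}. A disclosure has \emph{lag} $\ell>0$ if $\D_t\subseteq\G_t\vee\F_{t-\ell}$ for a.e.\ $t\ge\ell$. In particular, silence has every lag. For a process $X$ we write
\[
\hat X_t=\EE[X_t\,|\,\D_t],\qquad \tilde X_t=X_t-\hat X_t .
\]
The disclosure is fixed before trading starts and does not change if an agent deviates. As in \cite{WJ}, the broker draws no further information from the client's orders.

\smallskip\noindent\textbf{Inventories and impact:} On a horizon $[0,T]$, the broker trades in the lit market at rate $\nu\in\HH^2_\DD$ and the trader buys from her at rate $\eta\in\HH^2_\FF$. These are the spaces of progressively measurable processes with $\|\nu\|^2:=\EE\int_0^T\nu_t^2\dt<\infty$. Define
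\begin{equation}\label{fwd}
\dot Q=\eta,\qquad \dot L=\nu,\qquad \dot y=\nu-py,
\end{equation}
with $Q_0=L_0=y_0=0$. The trader's inventory is $Q$, the broker's is $L-Q$, and the midprice is $z+hy$.

\smallskip\noindent\textbf{Performance criteria:} With zero initial cash, the penalized expected wealths of \cite[Lemma 2.2]{WJ} are
\[
J^I(\nu,\eta)=\EE\Big[\int_0^T\mathcal R^I_t\dt-\psi Q_T^2\Big],\qquad
J^B(\nu,\eta)=\EE\Big[\int_0^T\mathcal R^B_t\dt-\phi(L_T-Q_T)^2\Big],
\]
where
\begin{align*}
\mathcal R^I&=Q\,(\alpha+h\nu-hpy)-b\eta^2-r^IQ^2,\\
\mathcal R^B&=(L-Q)(\alpha+h\nu-hpy)-a\nu^2+b\eta^2-r^B(L-Q)^2 .
\end{align*}
Throughout, $a,b,p,r^B,\psi>0$, $h\ge0$, and
\begin{equation}\label{ass}
4r^I>r^B,\qquad 2\psi(2\phi-h)>\phi^2 .
\end{equation}
For example, \eqref{ass} holds if the agents have the same penalties and $\phi>2h/3$. We set $\gamma=\sqrt{r^I/b}$ and $\beta=\sqrt{r^B/a}$, and write $\be_i$ for the coordinate vectors.

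\begin{dfn}
A \emph{Nash equilibrium for $\DD$} is a pair $(\nu,\eta)$ such that $\nu$ maximizes $J^B(\cdot,\eta)$ over $\HH^2_\DD$ and $\eta$ maximizes $J^I(\nu,\cdot)$ over $\HH^2_\FF$. Its payoffs are denoted by $V^B_T(\DD)$ and $V^I_T(\DD)$.
\end{dfn}

\section{Nash Equilibria for a Fixed Disclosure}\label{sec:nash}

The existence theorem in \cite{WJ} requires a short horizon. We need long horizons, with estimates that do not depend on the disclosure. Both follow from monotonicity arguments in the style of \cite{Rosen,HP}. We use the quadratic forms
\begin{align*}
\mathcal Q_1&=a\nu^2+b\eta^2+r^B(L^2-LQ)+r^IQ^2+hpy^2,\\
\mathcal Q_2&=(2\phi-h)L^2-2\phi LQ+2\psi Q^2+h(L-y)^2 .
\end{align*}
By \eqref{ass}, $\mathcal Q_1\ge a\nu^2+b\eta^2+c(L^2+Q^2)$ and $\mathcal Q_2\ge c(L^2+Q^2)$ for some $c>0$.

\begin{prp}\label{prp:ex}
For every $T$ and $\DD$ there is a unique Nash equilibrium. Together with a $\DD$-adapted process $Z$, it solves
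\begin{equation}\label{bwd}
\left\{\begin{aligned}
2b\,\diff\eta&=\big(2r^IQ-\alpha-h(\nu-py)\big)\dt+\diff M^I,\\
2a\,\diff\nu+h\,\diff Z&=\big(2r^B(L-\hat Q)-\hat\alpha-h(\hat\eta-py)\big)\dt+\diff M^B,\\
\diff Z&=p(Z-L+\hat Q)\dt+\diff N^B,
\end{aligned}\right.
\end{equation}
where $M^I$ is a square-integrable $\FF$-martingale and $M^B,N^B$ are square-integrable $\DD$-martingales, with
\begin{equation}\label{term}
b\eta_T=-\psi Q_T,\qquad 2a\nu_T=-(2\phi-h)(L_T-\hat Q_T),\qquad Z_T=0 .
\end{equation}
\end{prp}

\begin{proof}
Take a direction $(\nu',\eta')\in\HH^2_\DD\times\HH^2_\FF$, with associated processes $Q',L',y'$. The derivative of $J^B$ in the direction $\nu'$ plus that of $J^I$ in the direction $\eta'$ equals $\EE\int_0^T\alpha(L'+Q')\dt-\mathcal B$, where
\begin{align*}
\mathcal B=\EE\Big[&\int_0^T\big\{2a\nu\nu'+2b\eta\eta'+2r^B(L-Q)L'+2r^IQQ'-h(L'+Q')\dot y-h(L-Q)\dot y'\big\}\dt\\
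&+2\phi(L_T-Q_T)L'_T+2\psi Q_TQ'_T\Big].
\end{align*}
This is a bounded bilinear form. Since $2\int_0^TL\dot y\dt=L_T^2-(L_T-y_T)^2-2p\int_0^Ty^2\dt$, its value on the diagonal is
\begin{equation}\label{coer}
\EE\Big[2\int_0^T\mathcal Q_1\dt+\mathcal Q_2(T)\Big]\ge2a\|\nu\|^2+2b\|\eta\|^2 .
\end{equation}
Taking $\eta=0$ or $\nu=0$ shows that each criterion is strictly concave in its owner's control. The equilibria are therefore the pairs at which the sum of derivatives vanishes in every direction. By the Lax--Milgram theorem there is exactly one.

By Fubini's theorem, as in \cite[Propositions 3.8 and 3.9]{WJ}, the two first-order conditions read
\begin{align*}
2b\eta_t&=\EE\Big[-2\psi Q_T+\int_t^T\big(\alpha+h\nu-hpy-2r^IQ\big)\ds\,\Big|\,\F_t\Big],\\
2a\nu_t+hZ_t&=\EE\Big[-(2\phi-h)(L_T-Q_T)+\int_t^T\big(\alpha+h\eta-hpy-2r^B(L-Q)\big)\ds\,\Big|\,\D_t\Big],
\end{align*}
where $Z_t=\EE[\int_t^Tp\,\ep^{-p(s-t)}(L_s-Q_s)\ds\,|\,\D_t]$. Taking c\`adl\`ag versions and using the tower property gives \eqref{bwd} and \eqref{term}.
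\end{proof}

Put $x=(\alpha,Q,L,y)$ and $U=(x,\eta,\nu,Z)\in\RR^7$. Let $\dot U=\cA U$ be the linear ODE consisting of $\dot\alpha=-\kappa\alpha$, \eqref{fwd}, and \eqref{bwd} with the hats and martingales removed. Recall that if $X-\int_0^\cdot D\dt$ is a square-integrable $\FF$-martingale and $D\in\HH^2_\FF$, then $\hat X-\int_0^\cdot\hat D\dt$ is a $\DD$-martingale. Hence, in equilibrium,
\begin{equation}\label{proj}
\hat U-\int_0^\cdot\cA\hat U_t\dt\quad\text{is a $\DD$-martingale.}
\end{equation}

Next consider the quadratic form
\[
\Lambda(U)=2aL\nu+2bQ\eta+hLQ+h(L-y)Z-h(L-y)^2+\varepsilon(Z^2-y^2).
\]
Differentiating along the ODE, and fixing $\varepsilon>0$ small, we find
\begin{equation}\label{lyap}
\nabla\Lambda(U)\cdot\cA U=2\mathcal Q_1-\alpha(L+Q)+2\varepsilon\big(pZ(Z-L+Q)+py^2-y\nu\big)\ge c|U|^2-C\alpha^2 .
\end{equation}
Moreover, $\Lambda\ge0$ when $Q=L=y=0$, and $\Lambda=-\mathcal Q_2-\varepsilon y^2$ when \eqref{term} holds without the hat.

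\begin{lem}\label{lem:en}
Every square-integrable solution of \eqref{fwd} and \eqref{bwd} with $(L,y,\nu,Z)$ adapted to $\DD$, whatever its boundary values, satisfies
\begin{equation}\label{energy}
\EE\Lambda(U_t)-\EE\Lambda(U_s)\ge\EE\int_s^t\big(c|U_r|^2-C\alpha_r^2\big)\,\diff r,\qquad s\le t .
\end{equation}
This also holds with the signal replaced by zero. The equilibrium satisfies
\begin{equation}\label{bounds}
\EE|U_T|^2\le C,\qquad \EE\int_0^T|U_t|^2\dt\le CT .
\end{equation}
The constants do not depend on $T$ or $\DD$, and are locally uniform in $h$.
\end{lem}

\begin{proof}
Every product in $\Lambda$ other than $Z^2$ has an absolutely continuous factor, and the bracket of $Z$ contributes a nonnegative term. In the product rule, the hatted variables multiply only $\DD$-adapted ones, so the hats disappear in expectation. Thus \eqref{lyap} gives \eqref{energy}.

In equilibrium, let $\mathcal L(t)=\EE\Lambda(U_t)$. Then $\mathcal L(0)\ge0$. Since $\EE[L_T\hat Q_T]=\EE[L_TQ_T]$, we also have $\mathcal L(T)\le-c\,\EE[Q_T^2+L_T^2+y_T^2]$. The second bound in \eqref{bounds} follows from \eqref{energy}. As $|\Lambda(U)|\le C|U|^2$, \eqref{energy} also gives $\diff\mathcal L\ge-(c'\mathcal L+C')\dt$ with $c',C'>0$. Therefore $\mathcal L(T)\ge-C'/c'$, which together with \eqref{term} proves the first bound.
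\end{proof}

\begin{lem}\label{lem:st}
The matrix $\cA$ has no eigenvalue on the imaginary axis. Its stable subspace is a graph $\{(x,\Pi x):x\in\RR^4\}$, where the $3\times4$ matrix $\Pi$ is analytic in $h$.
\end{lem}

\begin{proof}
On the invariant six-dimensional space $\{\alpha=0\}$, the form $\Lambda$ strictly increases along nonzero trajectories. This excludes nonzero constant or periodic trajectories, and hence imaginary eigenvalues. It also makes $\Lambda$ negative definite on the stable part of this space and positive definite on the unstable part. We have exhibited a three-dimensional subspace on which $\Lambda\ge0$ and another on which $\Lambda\le0$. So both parts have dimension three, and the stable part meets $\{Q=L=y=0\}$ trivially. The remaining eigenvalue of $\cA$ is $-\kappa$. The full stable subspace thus has dimension four and meets $\{x=0\}$ trivially. Analyticity follows from that of the spectral projection.
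\end{proof}

In the coordinates $x$ and $w=(\eta,\nu,Z)-\Pi x$, the ODE becomes
\begin{equation}\label{tri}
\dot x=A_sx+(0,w_1,w_2,w_2)^\top,\qquad \dot w=A_uw,
\end{equation}
where the eigenvalues of $A_s$ and $-A_u$ have negative real parts. We write $\Pi_i$ for the rows of $\Pi$.

\section{Convex Analysis of the Attainable Payoffs}\label{sec:pay}

Let $\mu=w_1=\eta-\Pi_1x$. This is the trader's departure from the stationary full information feedback rule. Set $\xi=(\alpha,Q,\mu)^\top$ and define the broker's average error covariance in equilibrium by
\[
\Sigma_T(\DD)=\frac1T\,\EE\int_0^T\tilde\xi_t\tilde\xi_t^\top\dt .
\]
To describe its possible limits, put $\theta=\Pi_{11}$, $g=-\Pi_{12}$, and
\[
\Gamma=\begin{pmatrix}-\kappa&0&0\\ \theta&-g&1\\ d_1&d_2&g\end{pmatrix},\qquad
d_1=(\kappa+g)\theta-\frac1{2b},\qquad d_2=\gamma^2-g^2 .
\]
The last row is chosen so that
\begin{equation}\label{row}
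(\theta,-g,1)\,\Gamma=\big(-\tfrac1{2b},\gamma^2,0\big).
\end{equation}
For a symmetric $3\times3$ matrix $\Sigma$, write
\[
G=\Gamma\Sigma+\Sigma\Gamma^\top,\qquad
n=\begin{pmatrix}G_{11}+\varsigma^2&G_{12}\\G_{12}&G_{22}\end{pmatrix},\qquad
k=\frac1\sigma\begin{pmatrix}\Sigma_{11}\\ \Sigma_{12}\end{pmatrix}.
\]
Let $\cS$ be the set of $\Sigma\succeq0$ such that
\begin{gather}
n\succeq kk^\top,\label{c1}\\
G_{23}=0,\label{c2}\\
G_{33}+\varsigma^{-2}G_{13}^2+\sigma^{-2}\Sigma_{13}^2\le0 .\label{c3}
\end{gather}
By Schur complements, \eqref{c1} and \eqref{c3} are linear matrix inequalities. In particular, $\cS$ is closed and convex.

Let $R=\int_0^\infty\ep^{tA_s}\diag(n,0,0)\,\ep^{tA_s^\top}\dt$. Define $\mathsf E:\RR^3\to\RR^7$ by
\[
\mathsf Eu=(u_1,u_2,0,0,\theta u_1-gu_2+u_3,0,0)^\top,
\]
so that $\tilde U=\mathsf E\tilde\xi$. Finally, let $j^I(\Sigma)$ and $j^B(\Sigma)$ be the expectations of the quadratic forms $\mathcal R^I$ and $\mathcal R^B$ when $U$ has second moment matrix
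\begin{equation}\label{cov}
\begin{pmatrix}\mathrm{Id}\\ \Pi\end{pmatrix}R\begin{pmatrix}\mathrm{Id}\\ \Pi\end{pmatrix}^{\!\top}+\mathsf E\Sigma\mathsf E^\top .
\end{equation}
Both are affine functions of $\Sigma$. We first show that the constraints bind every disclosure.

\begin{prp}\label{prp:nec}
The matrices $\Sigma_T(\DD)$ are uniformly bounded. Suppose $\Sigma_T(\DD)\to\Sigma$ along a sequence $T\to\infty$, where $\DD$ may depend on $T$. Then $\Sigma\in\cS$ and $V^i_T(\DD)/T\to j^i(\Sigma)$ for $i=I,B$.
\end{prp}

\begin{proof}
Boundedness follows from \eqref{bounds}. By \eqref{proj} and \eqref{tri}, $\hat w_t=\ep^{-(T-t)A_u}\EE[w_T|\D_t]$. Hence
\begin{equation}\label{wsmall}
\EE|\hat w_t|^2\le C\ep^{-c(T-t)} .
\end{equation}
By \eqref{fwd}, \eqref{bwd} and \eqref{row}, there is a $\DD$-adapted process $o$, linear in $(L,y,\nu)$, such that
\[
\xi_t=M_t+\int_0^t(\Gamma\xi_s+o_s)\ds,\qquad \hat\xi_t=N_t+\int_0^t(\Gamma\hat\xi_s+o_s)\ds .
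\]
Here $M$ is an $\FF$-martingale with $M^1=\alpha_0+\varsigma B$ and $M^2=0$, and $N$ is a $\DD$-martingale. By uniqueness of the decomposition, $N^3_T$ is the first component of $\hat w_T-\int_0^TA_u\hat w_t\dt$. It is bounded in $L^2$ by \eqref{wsmall}.

Apply the product rule to $\xi\xi^\top$ and $\hat\xi\hat\xi^\top$, take expectations, and subtract. The terms containing $o$ cancel, leaving
\[
\EE[\tilde\xi_T\tilde\xi_T^\top]=\EE[M_TM_T^\top]-\EE[N_TN_T^\top]+T\big(\Gamma\Sigma_T+\Sigma_T\Gamma^\top\big).
\]
The left side is bounded. So the second moment matrix of $(N^1_T,N^2_T)/\sqrt T$ tends to $n$, and the third row of $\EE[N_TN_T^\top]/T$ tends to zero. The $(2,3)$ entry now gives \eqref{c2}. The $(3,3)$ and $(1,3)$ entries give
\begin{equation}\label{m3}
\EE[(M^3_T)^2]/T\to-G_{33},\qquad \EE[M^3_TB_T]/T\to-G_{13}/\varsigma .
\end{equation}

Because $\GG\subseteq\DD\subseteq\FF$, the innovation
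\[
I_t=\sigma^{-1}\Big(z_t-z_0-\int_0^t\hat\alpha_s\ds\Big)=W_t+\sigma^{-1}\int_0^t\tilde\alpha_s\ds
\]
is a $\DD$-Brownian motion. Expanding the two sides of $\EE[\xi_TI_T]=\EE[\hat\xi_TI_T]$ in $\FF$ and $\DD$ respectively yields
\[
\EE[N_TI_T]=\EE[M_TW_T]+T\sigma^{-1}\Sigma_T\be_1 .
\]
The first two components show that $\EE[(N^1_T,N^2_T)^\top I_T]/T\to k$, so the Cauchy--Schwarz inequality gives \eqref{c1}. The third shows that $\EE[M^3_TW_T]/T\to-\Sigma_{13}/\sigma$. Together with \eqref{m3}, Bessel's inequality for the orthonormal pair $B_T/\sqrt T$, $W_T/\sqrt T$ gives \eqref{c3}.

The martingale part of $\hat x$ is $(N^1,N^2,0,0)$. Let $R_T=T^{-1}\EE\int_0^T\hat x\hat x^\top\dt$. The product rule, with \eqref{bounds}, \eqref{tri} and \eqref{wsmall}, gives
\[
A_sR_T+R_TA_s^\top+\diag(n,0,0)\to0,
\]
so $R_T\to R$. Since $U=(\hat x,\Pi\hat x+\hat w)+\mathsf E\tilde\xi$ is an orthogonal decomposition, the time average of $\EE[UU^\top]$ tends to \eqref{cov}. The terminal penalties are bounded, and the payoffs converge as claimed.
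\end{proof}

Conversely, there are no other constraints.

\begin{prp}\label{prp:suf}
For every $\Sigma\in\cS$ there are a disclosure $\DD$ and a stationary centered Gaussian process $\bar U$ with covariance \eqref{cov}, neither depending on $T$, such that the equilibria for $\DD$ satisfy
\begin{equation}\label{turn}
\sup_{T\ge1}\EE\int_0^T|U_t-\bar U_t|^2\dt<\infty\qquad\text{and}\qquad\Sigma_T(\DD)\to\Sigma .
\end{equation}
\end{prp}

\begin{proof}
\textbf{Coefficients.} Let $-e^2$ be the left side of \eqref{c3}, and set
\[
F=\begin{pmatrix}0&\varsigma&0\\0&0&0\\-\Sigma_{13}/\sigma&-G_{13}/\varsigma&e\end{pmatrix},\qquad
K=\begin{pmatrix}k&K'\\0&0\end{pmatrix},
\]
where $K'$ is a $2\times2$ matrix with $K'K'^\top=n-kk^\top$. Using \eqref{c2},
\begin{equation}\label{are}
G+FF^\top=KK^\top,\qquad (K-F)\be_1=\Sigma\be_1/\sigma .
\end{equation}
For $u\in\ker\Sigma$, the vectors $K^\top u$ and $F^\top u$ therefore have the same length and the same first component. After multiplying $K'$ on the right by an orthogonal matrix, we may assume they are equal for all such $u$. The columns of $K-F$ then lie in the range of $\Sigma$. So $K-F=\Sigma H^\top$ for a matrix $H$ whose first row is $\be_1^\top/\sigma$.

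\smallskip\noindent\textbf{The filtration.} We have $R_{11}+\Sigma_{11}=\varsigma^2/2\kappa$. Using the uniform variable, we can choose independent $\F_0$-measurable vectors $\check x_0\sim N(0,R)$ and $\epsilon_0\sim N(0,\Sigma)$ whose first components sum to $\alpha_0$. Let $K_0$ be $K$ with a zero fourth row appended, and solve
\begin{equation}\label{real}
\diff\bI=\diff\bW+H\epsilon\dt,\qquad
\diff\epsilon=\Gamma\epsilon\dt+F\diff\bW-K\diff\bI,\qquad
\diff\check x=A_s\check x\dt+K_0\diff\bI,
\end{equation}
with $\bI_0=0$. Then $\diff\epsilon=(\Gamma-KH)\epsilon\dt-\Sigma H^\top\diff\bW$, and by \eqref{are},
\[
(\Gamma-KH)\Sigma+\Sigma(\Gamma-KH)^\top+\Sigma H^\top H\Sigma=G+FF^\top-KK^\top=0 .
\]
Thus $\epsilon_t\sim N(0,\Sigma)$ for all $t$. Furthermore,
\[
\frac{\diff}{\diff t}\EE[\epsilon_t\bI_t^\top]=(\Gamma-KH)\EE[\epsilon_t\bI_t^\top]+\Sigma H^\top-\Sigma H^\top,
\]
so $\EE[\epsilon_t\bI_t^\top]=0$. As $\EE[\epsilon_t|\F_s]$ is a linear function of $\epsilon_s$, the vector $\epsilon_t$ is uncorrelated with $\check x_0$ and $(\bI_s)_{s\le t}$. By joint Gaussianity it is independent of them.

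Let $\DD$ be the completed filtration of $\check x_0$ and $\bI$. Then $\hat\epsilon=0$, and L\'evy's theorem shows that $\bI$ is a $\DD$-Brownian motion. Hence $\DD$ satisfies the usual conditions and $\check x_t\sim N(0,R)$. The process
\[
\bar U=(\check x,\Pi\check x)+\mathsf E\epsilon
\]
is stationary with covariance \eqref{cov}, and its projection on $\DD$ is $(\check x,\Pi\check x)$. Its first component has the same equation and initial value as $\alpha$, so it equals $\alpha$. It follows that $\diff z=\check x^1\dt+\sigma\diff I^1$, so $\DD$ is a disclosure.

\smallskip\noindent\textbf{Comparison with the equilibrium.} The $\diff\bI$ terms cancel in $\bar Q=\check x^2+\epsilon^2$ and in $\bar\eta=\Pi_1\check x+(\theta,-g,1)\epsilon$. By \eqref{row} and the invariance of the graph of $\Pi$ under $\cA$, the process $\bar U$ solves \eqref{fwd} and \eqref{bwd}. Thus $\Delta=U-\bar U$ solves them with zero signal. Put $\mathcal E=\EE\int_0^T|\Delta|^2\dt$.

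By \eqref{bounds}, $\EE\Lambda(\Delta_T)\le C$. The $(Q,L,y)$ components of $\Delta_0$ do not depend on $T$, so $\EE\Lambda(\Delta_0)\ge-C(1+\|\Delta_0\|_{L^2})$. Each component of $\Delta_0$ is a conditional expectation of its value at time $t$ minus its integrated drift. Averaging over $t\in[0,1]$ gives $\|\Delta_0\|_{L^2}\le C\sqrt{\mathcal E}$. Now \eqref{energy} yields $c\,\mathcal E\le C(1+\sqrt{\mathcal E})$, so $\mathcal E$ is bounded. Since conditional expectation is a contraction, $\EE\int_0^T|\tilde\xi-\epsilon|^2\dt$ is bounded too, and $\Sigma_T(\DD)\to\Sigma$.
\end{proof}

\begin{thm}\label{thm:set}
In the setting of Section \ref{sec:set}, including \eqref{ass}, the set $\cS$ is nonempty, compact and convex. The set of limit points of $T^{-1}(V^I_T(\DD),V^B_T(\DD))$ as $T\to\infty$, over disclosures that may depend on $T$, is
\[
\big\{(j^I(\Sigma),j^B(\Sigma)):\Sigma\in\cS\big\}.
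\]
Each point is the limit for a single disclosure of the form \eqref{real}. In particular,
\[
j^*:=\lim_{T\to\infty}\frac1T\sup_\DD V^I_T(\DD)=\max_{\Sigma\in\cS}j^I(\Sigma).
\]
\end{thm}

\begin{proof}
The set $\cS$ contains $0$. By Proposition \ref{prp:suf}, its points are limits of the uniformly bounded matrices $\Sigma_T(\DD)$, so it is bounded. Proposition \ref{prp:nec}, applied along subsequences, gives one inclusion, and Proposition \ref{prp:suf} gives the other.
\end{proof}

We call $\DD$ \emph{optimal} if $V^I_T(\DD)/T\to j^*$. Full disclosure corresponds to $\Sigma=0$.

\section{Small-Impact Analysis}\label{sec:small}

We now fix all parameters except $h$, assume \eqref{ass} at $h=0$, and take $h$ small. An expansion in $h$ locates the maximizer of $j^I$ approximately. We then show that the maximizer has exactly rank one, which determines the form of the report without approximation. We write $\cS_h$ for $\cS$. Define
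\begin{gather*}
\theta_0=\frac1{2b(\kappa+\gamma)},\qquad c_0=\frac{\beta^2\gamma^2}{(\beta+\gamma)^2(\gamma+p)},\\
\tau_1=\frac1{\beta+\kappa}\Big(1+\frac{b(\beta+\gamma)(\kappa+\gamma)}{r^B}\Big),\qquad
\tau_2=\frac{(p+\beta)\gamma\kappa+p\beta(\gamma+\kappa)}{\gamma^2(\kappa+p)(\kappa+\beta)},
\end{gather*}
and, for $\lambda>0$,
\begin{equation}\label{Psi}
v_\lambda=\frac{2\lambda}{(\lambda+\kappa)^2\varsigma^{-2}+\sigma^{-2}},\qquad
\Psi(\lambda)=v_\lambda\Big(\tau_1+\frac1{\lambda+\gamma}\Big)\Big(\tau_2-\frac1{\lambda+\gamma}\Big).
\end{equation}
At $h=0$, substitution into $\dot U=\cA U$ shows that
\begin{equation}\label{Pi0}
\Pi_1x=\theta_0\alpha-\gamma Q,\qquad \Pi_2x=\omega-\beta L,\qquad\text{where }\ \omega=\frac{\beta^2}{\beta+\gamma}(Q+\tau_1\theta_0\alpha).
\end{equation}
By Lemma \ref{lem:st}, the quantities $\theta-\theta_0$, $g-\gamma$, $d_1$ and $d_2$ are therefore $O(h)$.

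\begin{lem}\label{lem:exp}
For small $h>0$ and $\Sigma\in\cS_h$,
\[
j^I(\Sigma)=j^I(0)+hf_h(\Sigma),\qquad f_h(\Sigma):=\tr(P_h\Sigma)-\frac bh\,\Sigma_{33},
\]
where the symmetric matrices $P_h$ converge as $h\to0$ to a matrix $P_0$ satisfying
\begin{equation}\label{P0}
u^\top P_0u=c_0(\tau_1\theta_0u_1+u_2)(\tau_2\theta_0u_1-u_2)\qquad\text{whenever }u_3=0 .
\end{equation}
\end{lem}

\begin{proof}
Take $\bar U$ from Proposition \ref{prp:suf}. Stationarity gives $\EE[\bar Q\bar\eta]=0$ and $\EE[\alpha\bar\eta]=\kappa\EE[\alpha\bar Q]$. Completing the square,
\[
j^I(\Sigma)=b\theta_0^2\,\EE[\alpha^2]-b\,\EE\big[(\bar\eta+\gamma\bar Q-\theta_0\alpha)^2\big]+h\,\EE\big[\bar Q(\bar\nu-p\bar y)\big].
\]
The row vector $\pi=(\Pi_1-\Pi_1|_{h=0})/h$ converges as $h\to0$, and
\[
\bar\eta+\gamma\bar Q-\theta_0\alpha=\epsilon^3+h\big(\pi\check x+\pi_1\epsilon^1+\pi_2\epsilon^2\big).
\]
The variance of this expression is $\Sigma_{33}+2h(\pi_1\Sigma_{13}+\pi_2\Sigma_{23})$, plus $h^2$ times an affine function of $\Sigma$ with bounded coefficients.

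By the definition of $R$, we have $\EE[\bar Q(\bar\nu-p\bar y)]=\tr(\Omega_hn)$. Here $\Omega_h$ is the symmetric $2\times2$ matrix for which $u^\top\Omega_hu=\int_0^\infty Q_t\dot y_t\dt$ along the trajectory $\ep^{tA_s}(u,0,0)$. It is continuous in $h$. This proves the stated form of $j^I$. It also shows that the upper $2\times2$ block of $P_0$ is $\Omega_0A_0+A_0^\top\Omega_0$, where $A_0$ is the upper block of $\Gamma$ at $h=0$.

At $h=0$, that trajectory has $(\alpha_t,Q_t)=\ep^{tA_0}u$. By \eqref{Pi0}, $\dot y$ is the convolution of $\omega$ with the finite signed measure $\mathfrak m$ on $[0,\infty)$ whose Laplace transform is $\varphi(s)=s^2/((s+p)(s+\beta))$. Hence $u^\top\Omega_0u=\int_0^\infty\omega_t\chi_t\dt$, where
\[
\chi_t=\int Q_{t+s}\,\mathfrak m(\diff s)
=\varphi(\gamma)Q_t-\frac{\varphi(\gamma)-\varphi(\kappa)}{\gamma-\kappa}\,\theta_0\alpha_t
=\varphi(\gamma)(Q_t-\tau_2\theta_0\alpha_t).
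\]
The quotient is read as $\varphi'(\gamma)$ if $\kappa=\gamma$. Replacing $u$ by $\ep^{sA_0}u$ and differentiating at $s=0$ gives $2u^\top\Omega_0A_0u=-\omega_0\chi_0$, which is \eqref{P0}.
\end{proof}

The constraints simplify once we separate the errors explained by the error in the signal. If $\Sigma\succeq0$ and $\Sigma_{12}\ne0$, write
\begin{equation}\label{dec}
\Sigma=v\,uu^\top+S,\qquad v=\Sigma_{11},\qquad u=(1,\rho,\zeta)^\top,
\end{equation}
where $S\succeq0$ has zero first row. Define $\lambda,\vartheta,m,\mathfrak s$ by
\[
\Gamma u=(-\kappa,\ \lambda\rho,\ \vartheta-\lambda\zeta)^\top,\qquad
m=\frac{(\lambda+\kappa)v}{\varsigma^2},\qquad
\mathfrak s=2\lambda v-\frac{v^2}{\sigma^2}-\varsigma^2m^2 .
\]
For $\lambda>0$ we have $\mathfrak s=2\lambda v(1-v/v_\lambda)$. Multiplying out gives
\begin{align}
n-kk^\top&=\varsigma^2\binom{1-m}{-m\rho}\binom{1-m}{-m\rho}^{\!\top}+\mathfrak s\binom1\rho\binom1\rho^{\!\top}+2(S_{23}-gS_{22})\be_2\be_2^\top,\label{id1}\\
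G_{23}&=v\rho\,\vartheta+S_{33}+d_2S_{22}.\label{id2}
\end{align}
Testing \eqref{id1} on the vector $(m\rho,1-m)$ shows that \eqref{c1} implies
\begin{equation}\label{slack}
\mathfrak s\rho^2\ge2(1-m)^2(gS_{22}-S_{23}).
\end{equation}
The definitions of $\lambda$ and $\vartheta$ amount to the linear system
\begin{equation}\label{lin}
(\lambda+g)\rho-\zeta=\theta,\qquad d_2\rho+(\lambda+g)\zeta=\vartheta-d_1 ,
\end{equation}
with determinant $\lambda^2+2g\lambda+\gamma^2$. For $\lambda>0$, let $u^\lambda=(1,\rho,\zeta)^\top$ be its solution with $\vartheta=0$, and put
\[
\Sigma^\lambda=v_\lambda\,u^\lambda(u^\lambda)^\top .
\]
When $S=0$ and $\vartheta=0$, we have $G_{33}=-2\lambda v\zeta^2$ and $G_{13}=-\varsigma^2m\zeta$, so the left side of \eqref{c3} is $-\mathfrak s\zeta^2$. Together with \eqref{id1} and \eqref{id2}, this shows that $\Sigma^\lambda\in\cS_h$.

\begin{lem}\label{lem:lim}
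The function $\Psi$ has a unique maximizer $\lambda_0\in(0,\infty)$, and $\Psi(\lambda_0)>0$. At $h=0$, the unique maximizer of $\tr(P_0\Sigma)$ over $\cS_0$ is $\Sigma^{\lambda_0}$, with value $c_0\theta_0^2\Psi(\lambda_0)$.
\end{lem}

\begin{proof}
At $h=0$ we have $G_{33}=2\gamma\Sigma_{33}$. So $\cS_0$ consists of the matrices $\Sigma\succeq0$ with zero third row that satisfy \eqref{c1}. Also $u^\lambda=(1,\theta_0/(\lambda+\gamma),0)^\top$, so $\tr(P_0\Sigma^\lambda)=c_0\theta_0^2\Psi(\lambda)$. This is positive for large $\lambda$.

Let $\Sigma$ be a maximizer. Since its value is positive and $(P_0)_{22}=-c_0$, we have $\Sigma_{11}>0$. Lowering $\Sigma_{22}$ raises the objective, and changes $n-kk^\top$ only by raising its $(2,2)$ entry. Hence $\Sigma$ has rank one. If $\Sigma_{12}=0$, then $n_{22}=0$ and $n_{12}=\theta_0\Sigma_{11}\neq0$, contradicting \eqref{c1}. So \eqref{dec} applies with $S=0$, and \eqref{slack} gives $\mathfrak s\ge0$. This means $\lambda>0$ and $v\le v_\lambda$. The value is positive and proportional to $v$, so $\Sigma=\Sigma^\lambda$. Finally, two distinct maximizers of this form would have as midpoint a maximizer of rank two, which is impossible.
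\end{proof}

\begin{prp}\label{prp:rank}
For all sufficiently small $h>0$, the function $j^I$ has a unique maximizer on $\cS_h$. It equals $\Sigma^{\lambda(h)}$, where $\lambda(h)\to\lambda_0$ as $h\to0$.
\end{prp}

\begin{proof}
On $\cS_h$ we have $n_{11}\ge0$, $G_{22}\ge0$ and $G_{33}\le0$. These imply
\[
\Sigma_{11}\le\frac{\varsigma^2}{2\kappa},\qquad
g\sqrt{\Sigma_{22}}\le\theta\sqrt{\Sigma_{11}}+\sqrt{\Sigma_{33}},\qquad
g\sqrt{\Sigma_{33}}\le|d_1|\sqrt{\Sigma_{11}}+|d_2|\sqrt{\Sigma_{22}} .
\]
So the sets $\cS_h$ are uniformly bounded for small $h$, and $\Sigma_{33}=O(h^2)$ on them. Any maximizer $\Sigma$ satisfies
\[
\tr(P_h\Sigma)\ge f_h(\Sigma)\ge f_h(\Sigma^{\lambda_0})\longrightarrow c_0\theta_0^2\Psi(\lambda_0).
\]
Limit points of maximizers as $h\to0$ belong to $\cS_0$. By Lemma \ref{lem:lim}, all maximizers therefore converge to the matrix found there. In the decomposition \eqref{dec} of a maximizer, $v$, $\rho$ and $\lambda$ thus have positive limits, with $\lambda\to\lambda_0$, and $\zeta=O(h)$.

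We compare $\Sigma$ with $\Sigma^\lambda$ for this same $\lambda$. The constants below do not depend on $h$ or on the maximizer. By \eqref{c2}, \eqref{id2} and \eqref{lin},
\[
|u-u^\lambda|\le C|\vartheta|\le C'(S_{33}+hS_{22}).
\]
The third components of $u$ and $u^\lambda$ are $O(h)$, which offsets the factor $1/h$ in $f_h$. Hence
\[
\big|f_h(uu^\top)-f_h\big(u^\lambda(u^\lambda)^\top\big)\big|\le C(S_{33}+hS_{22}).
\]
Since $S_{23}^2\le S_{22}S_{33}$, we have $gS_{22}-S_{23}\ge-S_{33}/4g$. So \eqref{slack} gives
\begin{equation}\label{vv}
v-v_\lambda\le CS_{33}.
\end{equation}
The same bound on $S_{23}$, with $(P_h)_{22}\to-c_0$, gives $f_h(S)\le-c(S_{22}+S_{33}/h)$. Finally, $f_h(u^\lambda(u^\lambda)^\top)$ has a positive finite limit. Combining these estimates,
\begin{align*}
0\le f_h(\Sigma)-f_h(\Sigma^\lambda)
&=f_h(S)+v\big[f_h(uu^\top)-f_h\big(u^\lambda(u^\lambda)^\top\big)\big]+(v-v_\lambda)f_h\big(u^\lambda(u^\lambda)^\top\big)\\
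&\le-(c-Ch)\big(S_{22}+S_{33}/h\big).
\end{align*}
For small $h$ this forces $S=0$. Then $u=u^\lambda$, and \eqref{vv} together with maximality gives $v=v_\lambda$. Uniqueness follows from the midpoint argument of Lemma \ref{lem:lim}, because $u$ determines $\lambda$.
\end{proof}

To compare the optimum with lagged disclosures, we use the fact that they cannot track any process that reacts immediately to the signal.

\begin{lem}\label{lem:lag}
Let $\DD$ have lag $\ell$, and let $T\ge2\ell$. Suppose $X$ is $\FF$-adapted and square-integrable, with $\diff X=k_1\diff\alpha+k_2\diff z+D\dt$ for constants $k_1,k_2$. If $|k_1|\ge k_0>0$ and $\|D\|^2\le C_1T$, then $\|\tilde X\|^2\ge cT$, where $c>0$ depends only on $\ell,k_0,C_1,\kappa,\varsigma,\sigma$.
\end{lem}

\begin{proof}
Take $0<s\le\ell\le t$. The conditional variance of $\alpha_t$ given $\G_t\vee\F_{t-s}$ is the Kalman--Bucy variance $\mathcal V(s)$, where
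\[
\mathcal V'=\varsigma^2-2\kappa\mathcal V-\mathcal V^2/\sigma^2,\qquad\mathcal V(0)=0 .
\]
For a.e.\ $t$ this $\sigma$-algebra contains $\D_t$, and $X_t-k_1\alpha_t-\int_{t-s}^tD_r\,\diff r$ is measurable with respect to it. Hence
\[
\|\tilde X_t\|_{L^2}\ge k_0\sqrt{\mathcal V(s)}-\Big\|\int_{t-s}^tD_r\,\diff r\Big\|_{L^2}.
\]
The root mean square of the last term over $t\in[\ell,T]$ is at most $s\sqrt{2C_1}$. Since $\mathcal V(s)\sim\varsigma^2s$ as $s\to0$, a small fixed $s$ gives the claim.
\end{proof}

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:set}, fix all parameters except $h$ and assume \eqref{ass} at $h=0$. There is $h_0>0$ such that the following hold for every $h\in(0,h_0)$.
\begin{enumerate}[label=(\roman*)]
\item There is an optimal disclosure $\DD^*$ generated by a Gaussian message at time zero, the price $z$, and the report
\[
\Theta_t=\bar Q_t-\delta\,\bar\eta_t .
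\]
Here $\bar U$ is the stationary version of the equilibrium for $\DD^*$, in the sense of \eqref{turn}, and $1/\delta$ is the maximizer of $\lambda\mapsto j^I(\Sigma^\lambda)$. As $h\to0$, $1/\delta$ tends to the maximizer $\lambda_0$ of the function $\Psi$ in \eqref{Psi}.
\item Under $\DD^*$, the two trading rates react to news in opposite directions:
\[
\frac{\diff}{\diff t}\langle\bar\eta,\alpha\rangle_t>0>\frac{\diff}{\diff t}\langle\bar\nu,\alpha\rangle_t .
\]
\item Full disclosure is not optimal, and
\[
j^*-\lim_{T\to\infty}V^I_T(\FF)/T=c_0\theta_0^2\Psi(\lambda_0)\,h+o(h).
\]
Every disclosure $\DD$ with a positive lag, including silence, has $\limsup_{T\to\infty}V^I_T(\DD)/T<j^*$.
\item The broker also strictly prefers $\DD^*$ to silence:
\[
\liminf_{T\to\infty}\big(V^B_T(\DD^*)-V^B_T(\GG)\big)/T>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\lambda=\lambda(h)$, $\delta=1/\lambda$, $v=v_\lambda$, and $u=u^\lambda=(1,\rho,\zeta)^\top$.

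\smallskip\noindent\textbf{(i)} Apply Proposition \ref{prp:suf} to $\Sigma^\lambda$. By \eqref{id1}, we may take
\[
F=\begin{pmatrix}0&\varsigma&0\\0&0&0\\-v\zeta/\sigma&\varsigma m\zeta&0\end{pmatrix},\quad
K=\begin{pmatrix}v/\sigma&\varsigma(1-m)&0\\v\rho/\sigma&-\varsigma m\rho&0\\0&0&0\end{pmatrix},\quad
H=\begin{pmatrix}1/\sigma\\-(\lambda+\kappa)/\varsigma\\0\end{pmatrix}\be_1^\top .
\]
The component $I^3=B'$ plays no role, so the construction applies equally to the filtration $\DD^*$ of $(\check x_0,I^1,I^2)$. This disclosure is optimal by Propositions \ref{prp:nec} and \ref{prp:rank}.

We have $\epsilon=\epsilon^1u$ and $\theta-g\rho+\zeta=\lambda\rho$. The error terms therefore cancel in $\Theta$, leaving $\Theta=\check x^2-\delta\Pi_1\check x$. So $\Theta$ is $\DD^*$-adapted. Its drift in $\DD^*$ is linear in $\check x$, and its coefficient on $\diff I^2$ is
\[
-\varsigma m\rho-\delta\varsigma\big(\theta(1-m)+gm\rho\big)=-\delta\varsigma(\theta+m\zeta).
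\]
This is nonzero for small $h$. Since also $\diff z=\check x^1\dt+\sigma\diff I^1$, we can express $\diff I^1$ and $\diff I^2$ linearly through $\diff z$, $\diff\Theta$ and $\check x\dt$. Then \eqref{real} is a linear equation for $\check x$ driven by $(z,\Theta)$. It follows that $(\check x_0,z,\Theta)$ generates $\DD^*$.

\smallskip\noindent\textbf{(ii)} The first covariation rate is $\varsigma^2(\theta+m\zeta)$, which tends to $\varsigma^2\theta_0>0$. The second is $\varsigma^2(\Pi_{21}(1-m)-\Pi_{22}m\rho)$. Let $m_0$ be the limit of $m$, and put $r=1/(\lambda_0+\gamma)$. By \eqref{Pi0}, the second rate tends to
\begin{equation}\label{fake}
\frac{\varsigma^2\beta^2\theta_0}{\beta+\gamma}\big[(\tau_1+r)(1-m_0)-r\big].
\end{equation}
The logarithmic derivative of $v_\lambda$ at $\lambda_0$ is $(1-m_0)/\lambda_0$. Also $\tau_2>r$, because $\Psi(\lambda_0)>0$. Thus $\Psi'(\lambda_0)=0$ gives
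\[
1-m_0=\lambda_0r^2\Big(\frac1{\tau_1+r}-\frac1{\tau_2-r}\Big)<\frac r{\tau_1+r},
\]
where we used $\lambda_0r<1$. So \eqref{fake} is strictly negative.

\smallskip\noindent\textbf{(iii)} Since $\Sigma_T(\FF)=0$, we have $V^I_T(\FF)/T\to j^I(0)$. The expansion follows from Lemmas \ref{lem:exp} and \ref{lem:lim} and Proposition \ref{prp:rank}.

Suppose $V^I_T(\DD)/T\to j^*$ along a sequence of horizons. By Propositions \ref{prp:nec} and \ref{prp:rank}, $\Sigma_T(\DD)\to\Sigma^\lambda$ along that sequence. For $X=Q-\rho\alpha$ this gives $\|\tilde X\|^2/T\to0$. But $\diff X=-\rho\,\diff\alpha+\eta\dt$, with $\rho>0$ and $\|\eta\|^2\le CT$. By Lemma \ref{lem:lag}, $\DD$ has no positive lag.

\smallskip\noindent\textbf{(iv)} Let $(\nu^*,\eta^*)$ and $(\nu^\circ,\eta^\circ)$ be the equilibria for $\DD^*$ and $\GG$, and let primes denote their differences. The control $\nu^\circ$ is admissible for $\DD^*$, so \eqref{coer} gives
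\[
J^B(\nu^*,\eta^*)\ge J^B(\nu^\circ,\eta^*)+a\|\nu'\|^2 .
\]
Subtract the trader's two first-order conditions in the direction $\eta'$. As $p\|y'\|\le\|\nu'\|$,
\[
b\|\eta'\|^2+r^I\|Q'\|^2+\psi\,\EE[(Q'_T)^2]=\frac h2\,\EE\int_0^TQ'(\nu'-py')\dt\le h\|Q'\|\,\|\nu'\| .
\]
So $\|\eta'\|$, $\|Q'\|$ and $\|Q'_T\|_{L^2}$ are at most $Ch\|\nu'\|$. With \eqref{bounds}, we obtain for $T\ge1$
\[
V^B_T(\DD^*)-V^B_T(\GG)\ge a\|\nu'\|^2-Ch\sqrt T\,\|\nu'\|,
\]
where $C$ is independent of small $h$.

Now apply Lemma \ref{lem:lag} to $X=\bar\nu$ and the disclosure $\GG$. By (ii), the coefficient $k_1$ is bounded away from zero as $h\to0$. The remaining drift is linear in $(\check x,\epsilon)$, with bounded coefficients and bounded covariance. Since $\nu^\circ$ is $\GG$-adapted, $\|\bar\nu-\nu^\circ\|\ge c\sqrt T$ for large $T$, with $c$ independent of small $h$. By \eqref{turn}, $\liminf_{T\to\infty}\|\nu'\|/\sqrt T\ge c$. The claim follows once $Ch<ac$.
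\end{proof}

It may seem that the broker could recover the position by solving $\bar Q-\delta\dot{\bar Q}=\Theta$. That equation is unstable forward in time, and its stationary solution is
\[
\bar Q_t=\frac1\delta\int_t^\infty\ep^{-(s-t)/\delta}\,\Theta_s\ds .
\]
The current position is thus an average of \emph{future} reports. This is why the report uses the stationary version, whose starting point is randomized. Computed from the actual inventory, which is known to start at zero, it would reveal the position.

The same formula explains part (ii). Good news raises the trader's buying rate at once but raises his position only gradually, so the report first falls. The broker knows the rule and updates correctly, but cannot separate this fall from one that signals a smaller position. She reduces her buying just as the trader begins to accumulate. Under full disclosure her covariation with the signal would instead be $\varsigma^2\Pi_{21}$, which is positive for small $h$.

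The back-dating does not vanish with the impact. For instance, take $a=b=r^I=r^B$ and $\kappa=p=1$, so that $\tau_1=5/2$ and $\tau_2=1$. In the limit $\sigma\to\infty$ of uninformative prices, $\Psi$ is proportional to $\lambda^2(5\lambda+7)/(\lambda+1)^4$. Its maximizer solves $5\lambda^2-\lambda-14=0$, which gives $1/\lambda_0\approx0.56$. This is a little over half the mean-reversion time of the signal.

\section{Conclusion}

We made the broker's filtration a choice of the informed trader. For one asset with an Ornstein--Uhlenbeck signal and penalties satisfying \eqref{ass}, three constraints on an error covariance describe all long-run equilibrium payoffs. For small positive impact, a back-dated position report is optimal among all filtrations, and both agents strictly prefer it to silence.

Several questions remain open. Theorem \ref{thm:set} gives the optimum for every $h$ allowed by \eqref{ass}, but we have not determined whether it always has rank one, and our threshold $h_0$ is not explicit. We have not treated the optimal disclosure on a fixed finite horizon, or with several assets. It would also be of interest to know how much of the gain survives when the trader cannot commit to the report.

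\end{document}
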